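# What Voting Can and Cannot Do for Classifiers With Guaranteed Sensitivity and Specificity

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine when voting makes the ball-covering classifier of Carè, Ramponi and Campi optimal. Features have a density on $[0,1]^d$, $d\ge2$, and all voters are trained on the same $N$ examples, with a common ratio between their two complexity parameters. The decisive quantity is $W$, the largest total weight of voters whose complexities lie in one octave. Suppose that weights and complexities are fixed in advance, with complexities at most of order $N/(\ln N)^{d+1}$. Over distributions with a Lipschitz regression function and a large enough bound on the density, the worst-case expected gap between the optimal ROC curve and that of the vote then lies between constant multiples of $W^3$ and $W^{1/2}$. Repeatedly doubling the complexity gives a vote that approaches the optimal ROC curve for every distribution with a density, and that can be certified from the training set. However, no such pool improves on a logarithmic worst-case rate. Varying only the initial point, as originally proposed, can fail altogether: for every complexity $o(N)$ there is a fixed distribution on which all initial points give almost the same suboptimal classifier.**

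***Index Terms*—Pattern recognition and classification; Statistical learning; Majority voting**

## I. Introduction

A classifier used for diagnosis should have error rates that are both known and small. The algorithm of Carè, Ramponi and Campi [4], a descendant of the Guaranteed Error Machine (GEM) [2], meets the first requirement without a validation set. It covers the feature space with balls of alternating labels, and certifies sensitivity and specificity by counting support points. Two complexity parameters $c_0,c_1$ set the balance between the two errors. The theory does not say whether these errors are as small as they could be.

The paper [4] ends with a plan for reducing them: train several machines from different initial points and let them vote. Voting among GEMs was studied in [13], and the works [3], [6], [7] bound the error of a vote, or of a consensus, by means of guarantees on the voters. As far as we know, the evidence that voting actually *lowers* the error of these machines is empirical. The difficulty is that the voters share their data, so the independence required by Condorcet's jury theorem cannot be assumed.

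We show where this independence comes from, and how much of it is available. Throughout, features have a density on a cube of dimension at least two, and the ratio $c_0:c_1$ is common to all voters. Machines whose complexities are of different orders of magnitude, and are $o(N)$, become conditionally independent jurors, although they are deterministic functions of the same data. Machines of comparable complexity, on the other hand, can be driven to make the same mistakes. Our main theorem turns these two facts into upper and lower bounds, for weights and complexities fixed in advance and subject to a mild cap. Its message is that, in the worst case, the effective size of a pool is governed by the number of octaves of complexity that it spans, however many machines it contains.

The closest classical results concern nearest neighbours. One machine turns out to have the limiting error found by Cover and Hart [8]; it reproduces the label noise, in the manner discussed in [15]. Our condition $W\to0$ parallels Stone's condition that no neighbour retain a fixed weight [17], with octaves in place of neighbours. Votes of nearest-neighbour rules are known to become consistent under subsampling [1], whereas here nothing is resampled. The proofs use statistically equivalent blocks [18], [11], a packing argument familiar from greedy tours [16], and the near-orthogonality of oscillations at separated scales, familiar from lacunary series.

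## II. Pools of machines and main results

Let $(x_i,y_i)$, $i=1,\dots,N$, be independent pairs with law $\mathsf P$ on $X\times\{0,1\}$, where $X=[0,1]^d$ and $d\ge2$. The law $\mu$ of $x$ has a density $f$, and $\eta(x)=\mathsf P[y=1\mid x]$. Fix positive integers $a_0,a_1$. A *machine of level* $L\in\{1,\dots,N\}$ is the following algorithm of [4], run with $c_0=a_0L$ and $c_1=a_1L$.

**Algorithm A**

1) Take an initial centre $\xi_1$ and an initial label $z_1$.
2) At step $t$, consider the training points of label $1-z_t$ outside $B_1\cup\dots\cup B_{t-1}$.
   a) If there are fewer than $c_{1-z_t}$ of them, put $B_t=\mathbb R^d$, $T=t$, and stop.
   b) Otherwise let $\xi_{t+1}$ be the $c_{1-z_t}$-th nearest of them to $\xi_t$. Let $B_t$ be the open ball with centre $\xi_t$ and radius $r_t=|\xi_{t+1}-\xi_t|$, and put $z_{t+1}=1-z_t$.
3) Output $\hat y(x)=z_t$ for $x\in V_t:=B_t\setminus(B_1\cup\dots\cup B_{t-1})$.

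Note that $T-1\le N/L$. Unless stated otherwise, initial pairs are independent of the training sequence. Each is either an extra observation or is chosen, possibly at random, without reference to $\mathsf P$.

A *pool* is a finite family of machines $\hat y_m$ trained on the same data, with levels $L_m$ and weights $w_m\ge0$ summing to one. Levels and weights may depend on $N$, but not on the data. The *vote* is $v=\sum_m w_m\hat y_m$, and we put

$$W=\max_{j\ge0}\sum_{m:\;2^j\le L_m<2^{j+1}}w_m,\qquad U=\sum_m w_m\Big(\frac{L_m}{N}\Big)^{1/d}.$$

Always $W\ge1/(1+\log_2N)$. A pool is *admissible* if every $L_m\le N/(\ln N)^{d+1}$.

Define
$$g=\frac{a_0\eta}{a_0\eta+a_1(1-\eta)}.$$
Thresholding $g$ traces the optimal curve of sensitivity against specificity (the ROC curve). In particular, $\mathbf 1\{g>1/2\}$ minimizes the cost $a_0\mathsf P[\hat y=0,y=1]+a_1\mathsf P[\hat y=1,y=0]$. We measure the quality of a vote by

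$$\Delta(v)=\iint(\eta(x')-\eta(x))_+\Big[\mathbf 1\{v(x)>v(x')\}+\tfrac12\mathbf 1\{v(x)=v(x')\}\Big]d\mu(x)\,d\mu(x').$$

This is $\mathsf P[y=0]\,\mathsf P[y=1]$ times the area between the optimal ROC curve and that of $v$, see [5]. Let $\mathscr F_D$ be the set of distributions with $f\le D$ and with $\eta$ 1-Lipschitz. The letters $C,\kappa$ denote positive constants that depend only on $d,a_0,a_1$.

*Theorem 2.1:*

(a) If $W\to0$ and $U\to0$, then $\mathsf E\int(v-g)^2d\mu\to0$ for every $\mathsf P$ as above. Hence $\mathsf E\Delta(v)\to0$, and the expected cost of the majority $\mathbf 1\{v>1/2\}$ tends to the minimum.

(b) There are $D_0$ and $\bar N$, depending only on $d,a_0,a_1$, such that for $D\ge D_0$ and $N\ge\bar N$ every admissible pool satisfies

$$\kappa W^3\;\le\;\sup_{\mathsf P\in\mathscr F_D}\mathsf E\Delta(v)\;\le\;C\sqrt{DW}.\tag{1}$$
□

Thus admissible pools approach the optimal ROC curve uniformly on $\mathscr F_D$ *if and only if* $W\to0$. The *dyadic pool* gives equal weights to one machine at each level $2^j\in[\sqrt N,N/(\ln N)^{d+1}]$. It satisfies (a), and its worst-case gap is $O((\ln N)^{-1/2})$. No admissible pool improves on the order $(\ln N)^{-3}$. For comparison, a histogram estimate of $\eta$ achieves $O(N^{-1/(d+2)})$ on the same class [9, Ch. 4].

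The mechanism behind the positive statements is the following.

*Theorem 2.2:* Take a fixed number $M$ of machines with $L_{m+1}/L_m\to\infty$ and $L_M/N\to0$. Let $(x,y)$ be a new observation. For every $\mathsf P$ as above, Borel set $A$, and $b_0,\dots,b_M\in\{0,1\}$, the conditional probability, given the trained machines, of
$$\{x\in A,\ y=b_0,\ \hat y_1(x)=b_1,\dots,\hat y_M(x)=b_M\}$$
converges in probability to
$$\int_A\eta^{b_0}(1-\eta)^{1-b_0}\prod_{m=1}^Mg^{b_m}(1-g)^{1-b_m}\,d\mu.$$
□

In this weak sense, the machines act as independent coins of bias $g(x)$. For $M=1$ and $a_0=a_1$, the limiting error is the Cover–Hart value $2\int\eta(1-\eta)d\mu$.

The hard distribution in (1) depends on $N$. For the plan of [4], in which only the initial point varies, the failure is stronger.

*Theorem 2.3:* Let $L=L(N)=o(N)$ and $\varepsilon\in(0,1/12)$. There is a distribution, independent of $N$ and with a possibly unbounded density, for which the following holds with probability tending to one. Any two machines of level $L$ agree outside a set of probability $\varepsilon$. Moreover, every weighted majority of such machines differs from $\mathbf 1\{g>1/2\}$ on a set of probability at least $1/4-3\varepsilon$, although $|g-1/2|\ge1/4$ everywhere. Here initial pairs and weights may be chosen after seeing the data. □

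Finally, a standard compression argument [12] certifies the vote without validation data.

*Proposition 2.4:* Let $k=\sum_m\lfloor N/L_m\rfloor$, and let $N_y$ be the number of examples of class $y$. With confidence $1-\beta_0-\beta_1$, for both classes and all thresholds $\theta$, the probability $\mathsf P[v(x)>\theta\mid y]$ differs from its training-set frequency by at most
$$\frac{k}{N_y}+\sqrt{\frac{k\ln(N+1)+\ln(2/\beta_y)}{2N_y}}.$$
□

For the dyadic pool $k\le2\sqrt N$, so this margin vanishes as $N$ grows.

## III. Proof of the positive results

### A. One machine

Write $\lambda=L/N$.

*Lemma 3.1:* The $j$-th largest of the radii $r_t$, $1<t<T$, is at most $Cj^{-1/d}$. For every $h>0$, the classifier $\hat y$ agrees with a $(1/h)$-Lipschitz function $\mathbb R^d\to[0,1]$ on $X$, except on a set of volume at most $Ch\lambda^{-1/d}$.

*Proof:* No later centre lies in $B_t$. Hence the centres with $r_t\ge r$ are $r$-separated points of $X$, and there are at most $Cr^{-d}$ of them. This proves the first claim. Since $T\le2/\lambda$, it gives
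$$\sum_{1<t<T}r_t\le C\lambda^{1/d-1},\qquad\sum_{1<t<T}r_t^{d-1}\le C\lambda^{-1/d}.\tag{2}$$

Let $\Sigma$ be the union of the spheres $\partial B_t$. The function $\hat y\cdot\min\{1,\mathrm{dist}(\cdot,\Sigma)/h\}$ is $(1/h)$-Lipschitz and equals $\hat y$ outside the $h$-neighbourhood of $\Sigma$. Within $X$, the first sphere contributes volume at most $Ch$ to this neighbourhood, and the $t$-th at most $Ch(r_t+h)^{d-1}$. The total is at most $C(h\lambda^{-1/d}+h^d/\lambda)$. This suffices if $h\le\lambda^{1/d}$, and otherwise the claim is trivial. □

Introduce the measures $d\nu_0=(1-\eta)d\mu/a_0$, $d\nu_1=\eta\,d\mu/a_1$ and $\nu=\nu_0+\nu_1$. Then $\kappa\mu\le\nu\le\mu$ and $g=d\nu_1/d\nu$.

*Lemma 3.2:* For every even $k\ge2$ there is a random variable $Z$ with $\mathsf EZ\le C((kL)^{-1/2}+k\lambda)$ such that, simultaneously for all $\Lambda$ and all $\Lambda$-Lipschitz $\varphi:\mathbb R^d\to[-1,1]$,
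$$\Big|\int\varphi\,(\hat y-g)\,d\nu\Big|\le Ck\Lambda\lambda^{1/d}+Z.$$

*Proof:* Condition on the initial pair. With $s_t=2z_t-1$ and $e_t=\nu_{1-z_t}(V_t)$, we have
$$\int\varphi\,(\hat y-g)\,d\nu=\sum_{t\le T}s_t\int_{V_t}\varphi\,d\nu_{1-z_t}.\tag{3}$$

As the $t$-th ball grows, it explores $V_t\times\{1-z_t\}$. The run depends only on the training pairs discovered in this way. After termination, continue exploring the rest of $X\times\{0,1\}$ in any continuous manner.

At each discovery, the undiscovered pairs are independent with law $\mathsf P$ conditioned on the unexplored set. The explored probability grows continuously. Therefore the probabilities explored between successive discoveries are distributed as the $N+1$ spacings of $N$ uniform points [18], [11].

Split these spacings into consecutive groups of sizes $c_{1-z_1},c_{1-z_2},\dots$, continuing the alternation beyond $T$. Let $e'_t$ be the sum of group $t$ divided by $a_{1-z_t}$. Then $e_t=e'_t$ for $t<T$, and $e_T\le e'_T$.

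Arrange the groups into blocks of $k$. There are at most $2/(k\lambda)$ complete blocks, and the remaining spacings have expected sum at most $Ck\lambda$. For a complete block $I$, put
$$M_I=\sum_{t\in I}e'_t,\qquad M'_I=\sum_{t\in I}s_te'_t.$$
Then $\mathsf EM_I\le k\lambda$ and $\mathsf EM'_I=0$. A linear combination of spacings with coefficients $\alpha_i$ has variance at most $\sum\alpha_i^2/N^2$, so both variances are at most $kL/N^2$. Consequently
$$\mathsf E\sum_I\big(|M'_I|+(M_I-k\lambda)_+\big)\le C(kL)^{-1/2}.\tag{4}$$

Consider a block that precedes step $T$ and is not the first. Its cells lie within distance $\ell_I=\sum_{t\in I}r_t$ of its first centre. Its contribution to (3) is thus at most
$$|M'_I|+M_I\min\{2,\Lambda\ell_I\}\le|M'_I|+2(M_I-k\lambda)_++k\lambda\Lambda\ell_I.$$
The first block and the block containing $T$ each contribute at most $k\lambda+(M_I-k\lambda)_+$, or, if incomplete, the sum of the remaining spacings. Summing and using (2) and (4) gives the result. □

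The bound is simultaneous in $\varphi$, so $\varphi$ may be built from other machines trained on the same data.

### B. Theorem 2.1(a) and the upper bound in (1)

Choose $D\ge1$ and a $\Lambda$-Lipschitz function $\tilde g:\mathbb R^d\to[0,1]$, with $\Lambda\ge1$. Put
$$\varepsilon=\int(f-D)_+dx+\int|g-\tilde g|\,d\mu.$$

Take machines $\hat y,\hat y'$ of levels $L\le L'$. Let $\varphi'$ be the approximation of $\hat y'$ from Lemma 3.1 with $h=(\lambda\lambda')^{1/(2d)}$. Then
$$\int|(\hat y'-g)-(\varphi'-\tilde g)|\,d\nu\le CD(L/L')^{1/(2d)}+\varepsilon.$$
Applying Lemma 3.2 to $\hat y$, with $k=2$ and $\varphi=\varphi'-\tilde g$, yields
$$\mathsf E\Big|\int(\hat y-g)(\hat y'-g)\,d\nu\Big|\le C\Big[D(L/L')^{1/(2d)}+L^{-1/2}+\Lambda\lambda^{1/d}+\varepsilon\Big].$$

Multiply by the weights and sum over all pairs of machines. The first two terms give geometric series over octaves, each octave having weight at most $W$. Hence
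$$\mathsf E\int(v-g)^2d\mu\le C(DW+\Lambda U+\varepsilon).\tag{5}$$
For any fixed $\mathsf P$, we can make $\varepsilon$ arbitrarily small by choosing $D$ and $\tilde g$. This proves the first assertion of (a).

The regression function $\eta$ is an increasing Lipschitz function of $g$. If $g(x')>g(x)$ and $v(x)\ge v(x')$, then $g(x')-g(x)\le|v-g|(x)+|v-g|(x')$. Therefore $\Delta(v)\le C\int|v-g|\,d\mu$. The same bound holds for the excess cost of the majority, because $|g-1/2|\le|v-g|$ wherever the majority is not optimal. This completes (a).

On $\mathscr F_D$ we may take $\varepsilon=0$ and $\Lambda\le C$. Admissibility gives $U\le(\ln N)^{-1-1/d}\le CW$. The upper bound in (1) follows from (5). □

### C. Theorem 2.2 and Proposition 2.4

Write each $\hat y_m$ as $g+(\hat y_m-g)$ and expand the probability in Theorem 2.2. It suffices to show that
$$\mathsf E\Big|\int\psi\prod_{m\in I}(\hat y_m-g)\,d\nu\Big|\to0$$
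for every Borel $|\psi|\le1$ and every nonempty $I$.

Let $m=\min I$. In the factors other than $\hat y_m-g$, approximate $\psi$ and $g$ by fixed Lipschitz functions, with total $L^1(\mu)$ error $\varepsilon$. Approximate each $\hat y_{m'}$, $m'\in I\setminus\{m\}$, by Lemma 3.1 with $h=(\lambda_m\lambda_{m'})^{1/(2d)}$. The exceptional volumes tend to zero, and so do their $\mu$-measures. The resulting test function has Lipschitz constant $o(\lambda_m^{-1/d})$. By Lemma 3.2, the upper limit is at most $\varepsilon+Ck^{-1/2}$. Let $\varepsilon\to0$ and $k\to\infty$. □

For Proposition 2.4, condition on the initial pairs and on all labels. The vote is determined by the ordered lists of centres, whose indices can be encoded in at most $(N+1)^k$ ways. For a fixed code, the unlisted points of class $y$ are independent of the function that the code defines. By [14], the empirical distribution function of $n$ independent points deviates uniformly by more than $u$ with probability at most $2e^{-2nu^2}$. Apply this to the unlisted points and take a union bound over codes. The listed points add at most $k/N_y$. □

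## IV. Proof of the negative results

### A. Constellations

A set is *seen before* another from $x$ if all its points are strictly nearer to $x$ than all points of the other.

Given $K$, take $K$ distinct points on the sphere of radius $1/2$ about the origin, and perturb them generically to $p_1,\dots,p_K$. Then $\langle p_i,p_i-p_j\rangle>0$ for $i\ne j$, all mutual distances differ, and no $d+2$ of the points lie on a sphere or a hyperplane. The closed balls of radius $\delta$ about the $p_i$ are called *sites*, and their union is a *constellation*. For small $\delta$, it lies in the unit ball and has the following properties.

- **(G1)** No sphere meets more than $d+1$ sites.
- **(G2)** From any point of a site, the sites are seen one after another, starting with that site.
- **(G3)** Small enough sets, placed successively along the direction $p_i$ in site $i$, are seen in that order from all other sites.

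Property (G1) follows by compactness as $\delta\to0$, with hyperplanes arising as limits of spheres. The other two follow by continuity.

We say that a ball *visits* the previously unvisited training points in order of distance, up to and including the point where it *stops*. The last ball visits all remaining points.

### B. The lower bound in (1)

The construction exploits one asymmetry. A ball that crosses a certain set $Q$ without stopping goes straight on to a set $S$, whereas a stop in $Q$ causes a detour. Long-lived balls therefore reach $S$ too often. We tune this effect to the heaviest octave and show that the other octaves cannot cancel it.

**The distribution.** Let $[L_*,2L_*)$ be an octave of weight $W$. The integer $K\ge4$ will be fixed at the end. Until then, constants do not depend on $K$, and $N$ is large in terms of $K$.

In site $i$, let $e_1=p_i/|p_i|$, and let $e_2$ be a unit vector orthogonal to it. Place five closed balls of radius $\delta''$, called *clumps*, at the following offsets from $p_i$:
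$$O:-\tfrac\delta2e_1,\qquad Q:0,\qquad S:\delta'(e_1+3e_2),\qquad J:2\delta'e_1,\qquad G:\tfrac\delta2e_1.$$
Call $Q\cup S\cup J$ the *core*. For $\delta''\ll\delta'\ll\delta$:

- each clump is seen first from its own points, and the core is seen first from points of the core;
- from other sites, the order is $O$, core, $G$;
- from $O$, the order is $O,Q,S,J,G$;
- from $Q$, the order begins $Q,J,S$.

Divide $X$ into $n^d$ equal cubes. At the centre of each, place a copy of the constellation scaled by $1/(10n)$. All $Kn^d$ sites have equal probability.

A point falling in a site has type $O$, $J$, $Q$ or $S$, with probabilities proportional to $K^2,K,1,1/K$. The expected numbers of training points of these types in a site are $K^2q,\ Kq,\ q,\ q/K$, where
$$q=\frac{N}{Kn^d(K^2+K+1+1/K)}.$$
Choose the largest $n$ for which $q\ge16a_1L_*$. By admissibility $n/\ln N\to\infty$ uniformly over pools, and so $q\le32a_1L_*$.

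Points of type $Q$ or $S$ are uniform in the clump of that name. A point of type $O$ is uniform in $O$ with probability $u$, and otherwise uniform in $G$. A point of type $J$ is treated likewise, with probability $u'$. The parameters $u,u'$ of all sites are drawn independently and uniformly from $[0,1]$, and expectations below include this draw.

Fix $1/2\le\eta_-<\eta_+<1$ with $a_0\eta_-/(a_1(1-\eta_-))\ge128$. On the constellations in the $j$-th layer of cubes along the first axis, set $\eta=\eta_-+(\eta_+-\eta_-)j/n$. This extends to a 1-Lipschitz function. The density is bounded by a number $D_0$ that depends only on $K$ and $d$.

**The label process.** The *state* of a machine consists of the label of the growing ball and the number of opposite labels that this ball has visited. The next point visited depends only on the features and on labels already visited. Within a site, the state is therefore a Markov chain $\sigma_0,\sigma_1,\dots$, driven by independent Bernoulli$(\eta)$ labels. It moves around a cycle of $c_0+c_1$ states. Write $z(\sigma)$ for the label of a state.

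The lifetime $R_z$ of a ball of label $z$, counted in visits, is negative binomial. Its means are
$$\bar R_1=c_0/(1-\eta),\qquad\bar R_0=c_1/\eta,$$
and $\mathsf ER_z^2\le2\bar R_z^2$. Put $\bar R=\bar R_0+\bar R_1\le CL$. Under the stationary law $\pi$, label 1 has probability $\bar R_1/\bar R=g$. If $\tau$ is the time of the first change of label, then
$$\mathsf P_\pi[z(\sigma_0)=z,\ \tau=j]=\mathsf P[R_z\ge j]/\bar R.\tag{6}$$
In particular $\mathsf P_\pi[\tau=j]$ is nonincreasing in $j$, and hence at most $1/j$.

From any state, the chain reaches an independent $\pi$-distributed target in mean time at most $\bar R$, and it is stationary from then on. Shifting time by this hitting time shows the following.

**(M)** If $j$ is uniform on $\{0,\dots,k\}$ and independent of the chain, then $\sigma_j$ is within total variation distance $\bar R/(k+1)$ of $\pi$.

We also use $\mathsf E[1/(Y+1)]\le1/\mathsf EY$ for binomial $Y$.

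For a site $\Gamma$, let $I_\Gamma$ be the mean of $\hat y$ on its clump $S$ minus the mean on its clump $Q$. Let $\bar I$ be the average of $\mathsf EI_\Gamma$ over sites. Define
$$\chi(s)=(1-s/128)_+-\min\{1,1/s\}.$$

*Lemma 4.1:* Let the machine have level $L=\rho L_*$.

(i) If $\rho<K^{-2}$, then $|\bar I|\le CK\rho$.

(ii) If $K^{-2}\le\rho\le K^{1/2}$, then $\bar I$ is at least the average over sites of $g(1-g)\chi(q/\bar R_0)$, minus $CK^{-1/2}$.

(iii) If $\rho>K^{1/2}$, then $|\bar I|\le C\min\{K^{-1/2},(K^3/\rho)^{1/d}\}$.

*Proof of (i):* Run the machine on $N+1$ points, and let $\zeta_i$ be the label of the ball that visits $x_i$. The run without $x_i$ agrees with this one until $x_i$ is reached, so it assigns the label $\zeta_i$ to $x_i$. If $\mathscr S$ is the union of all clumps $S$, exchangeability gives
$$\mathsf E\int_{\mathscr S}(\hat y-g)\,d\mu=\frac1{N+1}\mathsf E\sum_{x_i\in\mathscr S}(\zeta_i-g(x_i)).$$

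Condition on the features. Call a visit *local* if it is made by a ball $B_t$, $t\ge2$, centred in the clump of the visited point. The local visits to a clump are consecutive. They begin at a stopping time, and their number is known at that time. By (M), their expected contribution to the sum is at most $CL$ in absolute value.

A ball other than the first makes nonlocal visits only after exhausting the clump of its centre. No later centre lies in that clump. Hence at most $5Kn^d+1$ balls make nonlocal visits. From its first such visit, each makes at most $CL$ visits in conditional expectation.

The expected sum is thus $O(LKn^d)$, while $N\mu(\mathscr S)=n^dq$. The mean of $\hat y-g$ on $\mathscr S$ therefore has expectation $O(K\rho)$. The same argument applies to the clumps $Q$.

*Regular sites:* Consider the first ball whose closure meets a site $\Gamma$. Call $\Gamma$ *regular* if this ball is not $B_1$ and is centred in the same constellation. Otherwise, either the ball contains $\Gamma$, in which case $I_\Gamma=0$, or its sphere meets $\Gamma$, in which case we call $\Gamma$ *cut*.

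A ball $B_t$, $1<t<T$, that cuts a site has $r_t\ge0.8/n$. By Lemma 3.1, there are at most $\min\{Cn^d,N/L\}$ such balls. The sphere of each meets at most $C(nr_t)^{d-1}$ constellations, and the first sphere meets at most $Cn^{d-1}$. By (G1) and Lemma 3.1, the number of cut sites is at most $Cn^{d-1}\min\{n,(N/L)^{1/d}\}$. Since $N/n^d\le CK^3L_*$, their fraction is at most
$$\frac CK\min\{1,(K^3/\rho)^{1/d}\}.\tag{7}$$

If the first ball to meet $\Gamma$ contains it, then $\Gamma$ has fewer than $c_0$ zeros or fewer than $c_1$ ones. Both counts are binomial with mean at least $\kappa K^2L_*$, so this has probability at most $C\rho/K^2$.

Fix $\Gamma$. Condition on the data outside it, on the initial pair, and on its four type counts $b_O,b_J,n_Q,n_S$. This determines whether $\Gamma$ is regular, and the state $\sigma_0$ in which it is entered. By (G2), the points of a regular site are visited consecutively.

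On regularity, the initial centre is outside $\Gamma$, so it carries no information about this site's $u,u'$. The numbers $n_O,n_J$ of points in $O,J$ are therefore independent and uniform on $\{0,\dots,b_O\}$ and $\{0,\dots,b_J\}$. They are also independent of the chain, which we extend with auxiliary labels. The conditional probability that no ball stops in $O$ is
$$\mathsf P[n_O<\tau]\le\bar R/(b_O+1).\tag{8}$$

*Proof of (ii):* Suppose that a previously untouched clump with $k$ points is entered in state $\sigma$ and traversed without interruption. Adding an exchangeable test point shows that the mean of $\hat y$ on this clump has expectation
$$F_k(\sigma)=\frac1{k+1}\sum_{j=0}^k\mathsf E_\sigma z(\sigma_j).$$
Note that $\int F_k\,d\pi=g$.

If some ball stops in $O$, then $Q$ is entered in state $\sigma_{n_O}$ by a ball centred in $O$. The next clump is $S$ if this ball does not stop in $Q$. Otherwise $J$ is traversed first, and then $S$. The expected value of $I_\Gamma$, given entry into $Q$ in state $\sigma$, is thus
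$$\Phi(\sigma)=\mathsf E_\sigma\Big[\mathbf 1\{\tau>n_Q\}F_{n_S}(\sigma_{n_Q})+\mathbf 1\{\tau\le n_Q\}F_{n_S}(\sigma_{n_Q+n_J})\Big]-F_{n_Q}(\sigma),$$
where the chain is restarted from $\sigma$.

Apply (8) and (M) to $n_O$, and then (M) to $n_J$. Up to an error $O(\bar R/(b_O+1)+\bar R/(b_J+1))$, the conditional mean of $I_\Gamma$ on a regular site equals
$$\mathsf E_\pi\big[\mathbf 1\{\tau>n_Q\}(F_{n_S}(\sigma_{n_Q})-g)\big].$$
Replacing $F_{n_S}(\sigma_{n_Q})$ by $z(\sigma_0)$ costs at most
$$\mathsf P_\pi[n_Q<\tau\le n_Q+n_S]\le n_S/(n_Q+1).$$
By (6), what remains is
$$g(1-g)(\psi_1-\psi_0),\qquad\psi_z=\mathsf E[(R_z-n_Q)_+\mid n_Q]/\bar R_z.$$

Now average over the type counts. The errors have mean $O(\rho/K+1/K)=O(K^{-1/2})$. Irregular sites have expected fraction $O(1/K)$, by (7) and the bound following it. Jensen's inequality and $\bar R_1\ge128\bar R_0$ give
$$\mathsf E\psi_1\ge\big(1-q/(128\bar R_0)\big)_+.$$
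Finally, $(r-j)_+\le r^2/(4j)$ for $j\ge1$ gives $\psi_0\le\min\{1,\bar R_0/(n_Q+1)\}$. Hence $\mathsf E\psi_0\le\min\{1,\bar R_0/q\}$, which proves (ii).

*Proof of (iii):* Cut sites are covered by (7), so only regular sites need attention. Changes of label are at least $L$ visits apart. The conditional probability of a change among the $k$ visits following the first $n_O$ is therefore at most $k(1/L+1/(b_O+1))$.

We have $I_\Gamma=0$ if no ball stops in the core. Taking $k=n_Q+n_S+b_J$, this condition fails with probability $O(K/\rho+1/K)$.

We also have $I_\Gamma=0$ if some ball stops in $O$ and no change occurs in the next $n_Q+n_S$ visits. By (8), this condition fails with probability $O(\rho/K^2+1/\rho)$.

Use the first estimate for $\rho\ge K^{3/2}$ and the second otherwise. Both give $O(K^{-1/2})$. In addition, $I_\Gamma=0$ for a regular site in which no ball stops. The fraction of sites containing a stop is at most $N/(LKn^d)\le CK^2/\rho$. Together these bounds prove (iii). □

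**Summing over the pool.** Fix a site, and put $s=q/\bar R_0=q\eta/(a_1L)$. Machines in the heaviest octave have $s\in[4,32]$, where $\chi(s)\ge1/2$. In general,
$$\chi(s)\ge-s/128\ \text{ for }s\le2,\qquad\chi(s)\ge0\ \text{ for }2\le s\le64,\qquad\chi(s)\ge-1/s\ \text{ for }s\ge64.$$
Each octave has weight at most $W$, so the negative terms sum to at most $12W/128$ in absolute value. Thus $\sum w_m\chi(s_m)\ge W/4$, where the sum runs over the machines in case (ii).

Summed over octaves, all the error terms in Lemma 4.1 amount to at most $CWK^{-1/2}\ln K$. Also $g(1-g)$ is bounded below. We can therefore fix $K$, depending only on $d,a_0,a_1$, so that
$$\sum_mw_m\bar I_m\ge\kappa_1W$$
for a constant $\kappa_1>0$. Fix values of the parameters $u,u'$ for which this inequality holds. They define a distribution in $\mathscr F_{D_0}$.

**From bias to the ROC curve.** Let $\alpha_j$ and $\alpha'_j$ be the means of $v$ on the clumps $S$ and $Q$ of layer $j$. We have shown that $\mathsf E\sum_j(\alpha_j-\alpha'_j)\ge\kappa_1Wn$. For each integer $1\le h\le\kappa_1Wn/2$, it follows that
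$$\mathsf E\sum_{j\le n-h}(\alpha_j-\alpha'_{j+h})\ge\kappa_1Wn-h\ge\kappa_1Wn/2.$$

Draw $x$ from the clumps $S$ of layer $j$, and independently $x'$ from the clumps $Q$ of layer $j+h$. Since $0\le v\le1$, the probability that $v(x)>v(x')$ is at least $\alpha_j-\alpha'_{j+h}$. Both sets have probability at least $\kappa/n$, and $\eta(x')-\eta(x)\ge\kappa h/n$. Hence
$$\mathsf E\Delta(v)\ge\kappa\sum_{1\le h\le\kappa_1Wn/2}\frac h{n^3}\,Wn.$$
Since $Wn\ge n/(1+\log_2N)\to\infty$, the right side is at least a constant times $W^3$. This completes the proof of Theorem 2.1. □

### C. Theorem 2.3

Place one constellation with $K\ge4(d+1)/\varepsilon$ sites inside $X$. In each site, put four sets $A_1,A_2,A_3,H$ successively along the direction $e_1$, small compared with the gaps between them. They are seen in this order from other sites. From each of them, the set itself is seen first, and the later sets are seen in order.

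The sets $A_1,A_2,A_3$ carry the deterministic labels $1,0,1$. Over all sites, they share probability $\varepsilon/2$ equally. The sets $H$ share the rest equally, and on them $g\in\{1/4,3/4\}$. The sets $A_1,A_2,H$ are uniformly filled balls, while $A_3$ is the following cusp.

A point of $A_3$ has the form $p+se_1+w$. Here $s$ is uniform on a short interval $(0,s_0]$, and $w\perp e_1$ is uniform on $\{|w|\le\omega(s)\}$. Since $c_1=o(N)$, there are $s_N\downarrow0$ such that, with probability tending to one, every cusp contains at least $c_1$ points with $s\le s_N/2$. Set
$$\omega(s)=\tfrac1{10}\min\big(\{s\}\cup\{N^{-3}:s_N\ge s\}\big)>0.$$
This defines a single distribution with a density.

With probability tending to one, the values of $s$ in each cusp are also $N^{-3}$-separated, and every $A_1,A_2,H$ contains at least $c_0+c_1$ points of each label that it can carry. We work on this event.

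For $\xi\in A_2$, the function $s\mapsto|p+se_1-\xi|$ has slope at least $1/2$, provided $A_2$ is small. By the choice of $\omega$, the points with $s\le s_N$ are ordered in distance from $\xi$ exactly as they are ordered by $s$. Points with $s>s_N$ are farther than all points with $s\le s_N/2$. Thus *the $c_1$-th nearest point of the cusp is the same from every $\xi\in A_2$.*

Now take any initial pair, breaking ties arbitrarily. The first ball cannot contain a whole site, so by (G1) its closure meets at most $d+1$ sites. Every other site is first reached by a ball centred in another site.

If that ball has label 0, it stops in $A_1$, and the next ball has label 1. In either case, a ball of label 1 covers $A_1$ and stops in $A_2$. The following ball has label 0, starts its count from zero, and stops at the distinguished point of the cusp. So far $H$ is untouched.

From this moment until the site is covered, (G2) shows that the run depends only on the distinguished point and on the data in $H$. The labelling of $H$ therefore does not depend on the initial pair. Two machines can differ only on the sets $A_1,A_2,A_3$ and on $2(d+1)$ of the sets $H$. These have total probability at most $\varepsilon$.

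Let $\hat y$ be the machine with one fixed initial pair. Every vote satisfies $\int|v-\hat y|\,d\mu\le\varepsilon$, so its majority differs from $\hat y$ on a set of probability at most $2\varepsilon$. By Theorem 2.2 with $M=1$, the probability that $\hat y$ differs from $\mathbf 1\{g>1/2\}$ tends to $(1-\varepsilon/2)/4$. The theorem follows. □

## V. Conclusions

For features with a density on the cube and a common ratio $c_0:c_1$, voting can turn the machines of [4] into an asymptotically optimal classifier that is still certified from the training set. Spreading the voters over many orders of magnitude of complexity is sufficient. For admissible pools it is also necessary for uniform convergence to the optimal ROC curve, and it limits that convergence to a logarithmic rate.

The exponents in (1) do not match. Its lower bound concerns the whole ROC curve and weights fixed in advance, and it does not cover pools that mix several ratios $c_0:c_1$. Both negative results use specially constructed distributions, so they do not exclude gains from varying the initial point on more regular data. Identifying the distributions on which such gains occur remains open.
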